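\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniquely Solvable but Nowhere Well-posed\\ Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A problem is well-posed if it has exactly one solution and its approximate
solutions converge to that solution. Dey, Gibali and Reich proved that, for
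monotone split equilibrium problems in finite dimensions, the first
requirement implies the second, and they asked about infinite dimensions. We
show that the implication can fail for all data at once. We construct a
variational inequality, governed by a bounded linear strictly monotone
operator on a bounded closed convex set, which has exactly one solution for
every right-hand side in the dual space and is well-posed for none, even
weakly. Its solution map jumps at every point and cannot be regularized.
Equilibrium problems of this kind exist in every Banach space containing
$\ell^\infty$, whereas minimization problems of this kind exist in no Banach
space. Among Dedekind $\sigma$-complete Banach lattices, solvability
generically implies Levitin-Polyak well-posedness by perturbations in exactly
those spaces which do not contain $\ell^\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

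Hadamard required three things of a problem: a solution should exist, it
should be unique, and it should depend continuously on the data. In
optimization, Tykhonov \cite{Tyk} expressed the last requirement through the
convergence of minimizing sequences. Levitin and Polyak (LP) \cite{LP}
admitted sequences which are only asymptotically feasible, and Zolezzi
\cite{Zol} allowed the data to vary along the sequence, which led to
well-posedness by perturbations. A recurring question in this theory (see
\cite{DZ}) is to what extent stability follows from existence and uniqueness.
For bounded linear equations in Banach spaces, the bounded inverse theorem
says that unique solvability for all right-hand sides is enough.

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. The
variational inequality (VI) with operator $F:C\to E^*$ and right-hand side
$p\in E^*$ asks for $x\in C$ with
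\[
 \ip{F(x)-p}{z-x}\ge0\qquad\forall z\in C.
\]
The study of its well-posedness goes back to Lucchetti and Patrone
\cite{LucP}. Both VIs and minimization problems are instances of the
equilibrium problem EP$(f,C)$ of Blum and Oettli \cite{BO}, in which one seeks
$x\in C$ with $f(x,z)\ge0$ for all $z\in C$.

Following the split scheme of Censor, Gibali and Reich \cite{CGR}, two
equilibrium problems in Banach spaces $E_1$ and $E_2$ may be linked by a
bounded linear operator $A:E_1\to E_2$. The result is the split equilibrium
problem SEP$(f,g,C,Q)$ (see He \cite{He}):
\begin{equation}\label{eq:SEP}
 \text{find }(x,y)\in C\times Q\text{ with }
 \begin{cases}
 y=Ax,\\
 f(x,z)\ge0&\forall z\in C,\\
 g(y,w)\ge0&\forall w\in Q.
 \end{cases}
\end{equation}
Dey, Gibali and Reich \cite[Section 5]{DGR} proved that in finite dimensions,
under standard monotonicity and convexity assumptions, \eqref{eq:SEP} is LP
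well-posed by perturbations as soon as it has a unique solution (see also
\cite{DVX}). They ended their paper by asking whether this remains true in
infinite-dimensional Banach spaces.

For a single problem, a classical example shows that it does not. The
function $\sum_n x(n)^2/n$ has a unique minimizer on the unit ball of
$\ell^2$, and the unit vectors form a divergent minimizing sequence. This
failure is exceptional, however, since most linear perturbations remove it.
The substantial question is whether anything of the theorem survives in
general:

\begin{quote}
\emph{Suppose that a monotone problem has exactly one solution for every
right-hand side $p\in E^*$. Must it be well-posed for most $p$, or at least
for one $p$?}
\end{quote}

Earlier work points to a positive answer. The solution map is a monotone map
from $E^*$ to $E$, and in reflexive spaces such maps are continuous on a
residual set (Fitzpatrick \cite{Fit}). Kenderov and Giles \cite{KG} and Giles,
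Kenderov, Moors and Sciffer \cite{GKMS} obtained generic continuity in much
larger classes of spaces, which include all those with a locally uniformly
rotund norm; see \cite{MT,JMR} for later developments. Outside these classes
there is a second obstacle to a counterexample. By Saint Raymond's extension
\cite{SR} of James's theorem, a convex minimization problem which is solvable
for every $p\in E^*$ has weakly compact sublevel sets, and this again forces
generic well-posedness. For instance, the familiar nowhere continuous
subdifferential of the $\ell^1$ norm gives no counterexample. It solves linear
problems over the unit ball of $\ell^\infty$ for $p\in\ell^1$, but many other
$p\in(\ell^\infty)^*$ admit no solution.

In this paper we prove that the answer is negative, even for a linear
operator. Theorem~\ref{thm:main} gives a bounded linear strictly monotone
operator and a bounded closed convex set for which the VI has exactly one
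solution $T(p)$ for every $p$, while through every $p$ there passes a line
along which $T$ jumps at $p$ by almost the diameter of the feasible set. To our
knowledge, this is the first everywhere defined monotone map from a dual space
$E^*$ into $E$ with no point of continuity. We deduce that every Banach space
containing $\ell^\infty$ carries a split equilibrium problem which satisfies
all the assumptions of \cite{DGR} except finite dimensionality, is always
uniquely solvable and is never well-posed. For Dedekind $\sigma$-complete
Banach lattices, which include the Lebesgue, Orlicz and Lorentz spaces and
spaces of measures, we show that $\ell^\infty$ is the only obstruction
(Theorem~\ref{thm:lattice}).

The construction borrows three ideas. Its operator contains a transfinite
version of the skew operator of Gossez \cite{Gos}. Gossez used that operator to
destroy solvability, and here it produces solvability; a related triangular
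operator in \cite[Example 4.1]{BBWY} maps $\ell^1$ monotonically and
continuously into $c_0$. Attaching a separate coordinate to each member of a
large family of vectors is reminiscent of Schachermayer's renormings
\cite{Sch}. Modifying a sequence on a well-chosen infinite set is familiar
from proofs that $\ell^\infty$ has no locally uniformly rotund norm
\cite[Section II.7]{DGZ}. The positive half of Theorem~\ref{thm:lattice} adapts
the category argument of \cite{KG,GKMS} to LP approximating sequences.

Section~\ref{sec:prelim} lists the known results that we use, and
Section~\ref{sec:approx} fixes the notions of well-posedness. The VI is
constructed in Section~\ref{sec:example}. Section~\ref{sec:unique} contains
the consequences for split equilibrium problems, and Section~\ref{sec:concl}
concludes with a remaining question.

\section{Preliminaries}\label{sec:prelim}

All spaces are real. We write $\N=\{1,2,\dots\}$, $d(x,C)$ for the distance
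from $x$ to $C$, $\one_D$ for the characteristic function of a set $D$, and
$\cc$ for the cardinality of the continuum. A set is \emph{meager} if it is a
countable union of nowhere dense sets, and \emph{residual} if its complement is
meager. Dual spaces carry the norm topology.

\begin{definition}
A bifunction $f:E\times E\to\R$ is \emph{monotone} if $f(x,z)+f(z,x)\le0$, and
\emph{hemicontinuous} if $\limsup_{t\downarrow0}f(x+t(z-x),z)\le f(x,z)$, for
all $x,z\in E$.
\end{definition}

\begin{definition}
The norm of $E$ is \emph{locally uniformly rotund} (LUR) if for each $x\in E$
and $r>0$ there is $\delta>0$ such that, for all $z\in E$,
\begin{equation}\label{eq:LUR}
 \|z\|\le\|x\|+\delta\ \text{ and }\ \|x+z\|\ge2\|x\|-\delta
 \quad\Longrightarrow\quad\|x-z\|\le r.
\end{equation}
\end{definition}

A Banach lattice is \emph{Dedekind $\sigma$-complete} if each order bounded
sequence in it has a supremum.

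\begin{lemma}[\cite{HS}]\label{lem:HS}
If $K$ is the convex hull of a nonempty finite subset of $E$ and $F:K\to E^*$
is continuous, then some $x\in K$ satisfies $\ip{F(x)}{z-x}\ge0$ for all
$z\in K$.
\end{lemma}

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[\rm(a)] A Banach space which is the closed linear span of a weakly compact
set has an equivalent LUR norm \cite{Tro}. This covers all separable spaces
and all reflexive spaces.
\item[\rm(b)] A Dedekind $\sigma$-complete Banach lattice with no subspace
isomorphic to $\ell^\infty$ is order continuous
\cite[Propositions 1.a.7 and 1.a.8]{LT}, and hence has an equivalent LUR norm
\cite{DGL}.
\item[\rm(c)] An equivalent norm on a closed subspace extends to an equivalent norm
on the whole space \cite[Section II.8]{DGZ}.
\item[\rm(d)] The space $\ell^1(\cc)$ is isometric to a subspace of $\ell^\infty$.
\end{enumerate}
\end{lemma}

For (d), map the unit vectors to the sequences $2\one_D-1$, where $D$ runs
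through an independent family of $\cc$ subsets of $\N$ \cite{Hau}.

\begin{lemma}[\cite{SR}; see also \cite{Moo}]\label{lem:SR}
Let $\psi:E\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. If
$\psi-p$ attains its infimum for every $p\in E^*$, then $\{x:\psi(x)\le c\}$ is
weakly compact for every $c\in\R$.
\end{lemma}

We shall take limits along filters. A pointwise limit of uniformly bounded
functions commutes with summation against a fixed summable weight, as one sees
by truncating the weight to a finite set. We use this without further comment.

\section{Approximating sequences and well-posedness}\label{sec:approx}

\begin{definition}
We call $(f,C)$ a \emph{monotone pair} in $E$ if $C\subset E$ is nonempty, closed
and convex, $f:E\times E\to\R$ is monotone and hemicontinuous, $f(x,\cdot)$ is
convex and continuous for each $x\in E$, and $f(x,x)=0$ for each $x\in C$.
\end{definition}

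By \emph{split data over} $E_1$ we mean a monotone pair $(f,C)$ in $E_1$, a
monotone pair $(g,Q)$ in some Banach space $E_2$, and a bounded linear operator
$A:E_1\to E_2$. For a right-hand side $p\in E_1^*$ put
\[
 f_p(x,z):=f(x,z)-\ip{p}{z-x},
\]
and let SEP$_p$ denote SEP$(f_p,g,C,Q)$. The families
$\tilde f(p,\cdot,\cdot)=f_p$ and $\tilde g(p,\cdot,\cdot)=g$ satisfy conditions
(i)--(v) of \cite[Section 5]{DGR} around each $p$. For them, the definitions of
\cite{DGR} read as follows.

\begin{definition}
Let $p_n\to p$ in $E_1^*$. A sequence $\{(x_n,y_n)\}$ in $E_1\times E_2$ is a
\emph{generalized approximating sequence} corresponding to $\{p_n\}$ if, for
some positive $\epsilon_n\to0$,
\[
 \begin{cases}
 d(x_n,C)\le\epsilon_n,\quad d(y_n,Q)\le\epsilon_n,\quad
 \|y_n-Ax_n\|\le\epsilon_n,\\
 f_{p_n}(x_n,z)\ge-\epsilon_n\quad\forall z\in C,\\
 g(y_n,w)\ge-\epsilon_n\quad\forall w\in Q.
 \end{cases}
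\]
It is an \emph{approximating sequence} if, in addition, it lies in $C\times Q$.
The problem SEP$_p$ is \emph{LP well-posed by perturbations} if it has a unique
solution and, whenever $p_n\to p$, all generalized approximating sequences
corresponding to $\{p_n\}$ converge to this solution in norm.
\end{definition}

\begin{definition}
The problem SEP$_p$ is \emph{weakly well-posed} if it has a unique solution and
all approximating sequences corresponding to the constant sequence $p_n=p$
converge weakly to this solution.
\end{definition}

\begin{remark}
Weak well-posedness involves neither perturbations, nor points outside
$C\times Q$, nor norm convergence, so it is much the weaker of the two notions.
Our negative results concern the weaker notion and our positive results the
stronger one.
\end{remark}

\section{A nowhere well-posed variational inequality}\label{sec:example}

This section is devoted to our main result.

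\begin{theorem}\label{thm:main}
Let $X=\ell^\infty\times\ell^1(\cc)$ with the maximum norm, and let
$0<\eta\le1$. There exist a nonempty closed convex set
$C\subset\{u\in X:\|u\|\le1+\eta\}$ and a bounded linear operator $L:X\to X^*$,
with $\ip{Lu}{u}>0$ for $u\ne0$, such that the following hold for every
$p\in X^*$.
\begin{enumerate}
\item[\rm(a)] There is exactly one $u=T(p)\in C$ such that
\begin{equation}\label{eq:VI}
 \ip{Lu-p}{y-u}\ge0\qquad\forall y\in C.
\end{equation}
\item[\rm(b)] There are $h\in X^*$ with $\|h\|=1$, sequences $\{u_k^+\}$ and
$\{u_k^-\}$ in $C$, and positive $\epsilon_k\to0$ such that
\begin{equation}\label{eq:approx}
 \ip{Lu_k^\pm-p}{y-u_k^\pm}\ge-\epsilon_k\qquad\forall y\in C,
\end{equation}
while $\ip{h}{u_k^\pm}=\pm1$ for all $k$ and $\ip{h}{T(p)}=0$.
\item[\rm(c)] For the same $h$ and every $t>0$,
\[
 \ip{h}{T(p+th)}\ge1\qquad\text{and}\qquad\ip{h}{T(p-th)}\le-1.
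\]
\end{enumerate}
\end{theorem}

A point of $C$ will consist of a sequence $x$ together with countably many
labels, each of which records $x$ on a thin set of integers. The labels are
stored in the $\ell^1$ component. The skew part of $L$ makes the labels of
Galerkin approximations converge in norm (Lemma~\ref{lem:G}). Nearly optimal
labels record almost everything that a given functional can detect, so the
limit is a solution (Lemma~\ref{lem:limit}). But countably many labels always
leave an infinite set of coordinates on which $x$ can be changed at almost no
cost (Lemma~\ref{lem:flat}).

We begin with the operator. For elements $\omega,\omega'$ of a linearly ordered
set, let $\sgn(\omega,\omega')$ be $1$, $0$ or $-1$ according as
$\omega>\omega'$, $\omega=\omega'$ or $\omega<\omega'$. Regard $\cc$ as the set
of all smaller ordinals and define $G:\ell^1(\cc)\to\ell^\infty(\cc)$ by
\[
 (G\lambda)(\beta):=\sum_{\alpha<\cc}\sgn(\beta,\alpha)\lambda(\alpha).
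\]
Then $\|G\|\le1$ and $\ip{G\lambda}{\lambda}=0$ for all $\lambda$.

\begin{lemma}\label{lem:G}
Let $\{\lambda_i\}_{i\in I}$ be a bounded family of nonnegative elements of
$\ell^1(\cc)$. Take all limits along a fixed ultrafilter on $I$, and let
$\lambda$ be the coordinatewise limit of the family. If
\[
 \lim_i\lim_k\ip{G\lambda_k}{\lambda_i}\ge0,
\]
then $\lim_i\|\lambda_i-\lambda\|_1=0$.
\end{lemma}

\begin{proof}
For $\alpha\le\cc$ put $H(\alpha):=\lim_i\sum_{\beta<\alpha}\lambda_i(\beta)$.
This function is bounded and nondecreasing, $H(0)=0$, and
$H(\alpha+1)-H(\alpha)=\lambda(\alpha)$. Let $\tau$ range over the nonzero limit
ordinals $\tau\le\cc$, and put
$m(\tau):=H(\tau)-\sup_{\alpha<\tau}H(\alpha)\ge0$. Transfinite induction gives
\begin{equation}\label{eq:H}
 H(\alpha)=\sum_{\beta<\alpha}\lambda(\beta)+\sum_{\tau\le\alpha}m(\tau)
 \qquad(\alpha\le\cc).
\end{equation}
Enlarge $\cc$ to a linearly ordered set $\Omega$ by inserting, for each $\tau$, a
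point $\tau^-$ above all ordinals smaller than $\tau$ and below all the others.
Let $\hat\lambda\in\ell^1(\Omega)$ agree with $\lambda$ on $\cc$ and take the
value $m(\tau)$ at $\tau^-$. By \eqref{eq:H}, $H(\alpha)$ is the mass of
$\hat\lambda$ strictly below $\alpha$, and $H(\cc)$ is its total mass.

For $\omega\in\Omega$ define
\[
 F_i(\omega):=\sum_{\beta<\cc}\sgn(\omega,\beta)\lambda_i(\beta),\qquad
 F(\omega):=\sum_{\omega'\in\Omega}\sgn(\omega,\omega')\hat\lambda(\omega').
\]
Then
\begin{align*}
 \lim_iF_i(\beta)&=H(\beta)-\bigl(H(\cc)-H(\beta+1)\bigr)=F(\beta)
   \qquad(\beta<\cc),\\
 \lim_iF_i(\tau^-)&=H(\tau)-\bigl(H(\cc)-H(\tau)\bigr)=F(\tau^-)+m(\tau).
\end{align*}
Since $G\lambda_k$ is the restriction of $F_k$ to $\cc$, the antisymmetry of
$\sgn$ yields
\[
 \lim_k\ip{G\lambda_k}{\lambda_i}=\sum_{\beta<\cc}\lambda_i(\beta)F(\beta)
 =-\sum_{\omega\in\Omega}\hat\lambda(\omega)F_i(\omega).
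\]
Antisymmetry also gives $\sum_\omega\hat\lambda(\omega)F(\omega)=0$. Consequently,
\[
 \lim_i\lim_k\ip{G\lambda_k}{\lambda_i}=-\sum_\tau m(\tau)^2 .
\]
The hypothesis forces $m\equiv0$, so $\lim_i\|\lambda_i\|_1=H(\cc)=\|\lambda\|_1$
by \eqref{eq:H}. Finally,
\[
 \|\lambda_i-\lambda\|_1=\|\lambda_i\|_1-\|\lambda\|_1+2\|(\lambda-\lambda_i)^+\|_1\to0,
\]
because $(\lambda-\lambda_i)^+$ is dominated by $\lambda$ and tends to zero
coordinatewise.
\end{proof}

Next we build the feasible set. Products, moduli and inequalities in
$\ell^\infty$ are understood coordinatewise. Put
\[
 \rho(x):=\sum_{n=1}^\infty\frac{|x(n)|}{n},\qquad
 K:=\{x\in\ell^\infty:|x|\le1,\ \rho(x)\le1\}.
\]
The set $K$ is convex and closed under coordinatewise limits. Call $S\subset\N$
\emph{thin} if $\rho(\one_S)<\infty$. Subsets and finite unions of thin sets are
thin, and each thin set has infinite complement. If $x\in K$ and $\epsilon>0$,
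then $\{n:|x(n)|>\epsilon\}$ is thin.

A \emph{label} is a triple $\gamma=(S_\gamma,v_\gamma,z_\gamma)$, where $S_\gamma$
is thin and $v_\gamma,z_\gamma\in\ell^\infty$ satisfy
$|v_\gamma|,|z_\gamma|\le\one_{S_\gamma}$. The set $\Gamma$ of labels has
cardinality $\cc$ and contains $\gamma_0:=(\emptyset,0,0)$. Let
$\Delta\subset\ell^1(\Gamma)$ be the set of probability vectors, and let
$\delta_\gamma\in\Delta$ be the unit mass at $\gamma$. Define linear operators of
norm one from $\ell^1(\Gamma)$ to $\ell^\infty$ by
\[
 \bar s(\nu):=\sum_\gamma\nu(\gamma)\one_{S_\gamma},\qquad
 \bar v(\nu):=\sum_\gamma\nu(\gamma)v_\gamma,\qquad
 \bar z(\nu):=\sum_\gamma\nu(\gamma)z_\gamma .
\]
We say that $\nu\in\Delta$ \emph{describes} $x\in K$ if
\begin{equation}\label{eq:describe}
 |x-\bar z(\nu)|+\bar s(\nu)\le1 .
\end{equation}
In particular, $\delta_\gamma$ describes $x\in K$ exactly when
$z_\gamma=x\one_{S_\gamma}$. A family $(x,\nu_1,\nu_2,\dots)$ is \emph{admissible}
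if $x\in K$ and each $\nu_j\in\Delta$ describes $x$.

Identify $\N\times\Gamma$ with $\cc$ by a fixed bijection. Let $C\subset X$ be the
set of all points
\begin{equation}\label{eq:C}
 \Bigl(x+\eta\sum_{j=1}^\infty2^{-j}\bar v(\nu_j),\
 \bigl(4^{-j}\nu_j(\gamma)\bigr)_{(j,\gamma)\in\N\times\Gamma}\Bigr)
\end{equation}
with $(x,\nu_1,\nu_2,\dots)$ admissible. The admissible families form a convex
set which contains $(0,\delta_{\gamma_0},\delta_{\gamma_0},\dots)$, and
\eqref{eq:C} is an injective affine function of the family. Thus $C$ is
nonempty and convex, and its points have norm at most $1+\eta$. In particular,
its diameter is at most $4$.

For a bounded family $u_i=(w_i,\lambda_i)$ in $X$, a filter on its index set and
$u=(w,\lambda)\in X$, we write
\[
 u_i\rightsquigarrow u\quad\text{if}\quad w_i\to w\text{ coordinatewise and }
 \|\lambda_i-\lambda\|_1\to0 .
\]
This does not imply weak convergence. The next lemma shows that it nevertheless
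suffices for passing to the limit along maximizing families.

\begin{lemma}\label{lem:limit}
Let $u_i\in C$ and $u_i\rightsquigarrow u$.
\begin{enumerate}
\item[\rm(a)] We have $u\in C$. In particular, $C$ is closed.
\item[\rm(b)] If $q\in X^*$ and $\ip{q}{u_i}\to\sup_Cq$, then $\ip{q}{u}=\sup_Cq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(x_i,\nu_{i,1},\nu_{i,2},\dots)$ be the admissible family of $u_i$. For
each $j$, the vectors $\nu_{i,j}$ converge in norm to some $\nu_j\in\Delta$. Hence
\begin{equation}\label{eq:vconv}
 \sum_j2^{-j}\bar v(\nu_{i,j})\to\sum_j2^{-j}\bar v(\nu_j)\quad\text{in norm},
\end{equation}
and so $x_i$ converges coordinatewise to some $x\in K$. Inequality
\eqref{eq:describe} passes to the limit. Therefore $(x,\nu_1,\nu_2,\dots)$ is
admissible, and the corresponding point \eqref{eq:C} is $u$.

(b) Write $q=(\mu,a)$ with $\mu\in(\ell^\infty)^*$ and $a\in\ell^\infty(\cc)$. In view
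of \eqref{eq:vconv}, it suffices to prove that $\mu(x_i)\to\mu(x)$. Put
\[
 M:=\sup\{\mu(v):|v|\le1,\ v\text{ has thin support}\},\qquad
 e(\nu):=M-\mu(\bar v(\nu))\quad(\nu\in\Delta).
\]
The function $e$ is nonnegative and norm continuous.

First we claim that
\begin{equation}\label{eq:claim}
 |\mu(y-\bar z(\nu))|\le e(\nu)\qquad
 \text{whenever }\nu\in\Delta\text{ describes }y\in K.
\end{equation}
Let $r:=y-\bar z(\nu)$. By \eqref{eq:describe}, $r=b\,(1-\bar s(\nu))$ for some
$b\in\ell^\infty$ with $|b|\le1$. For a thin set $D$ we thus have the norm
convergent expansion
\[
 r\one_D=\sum_\gamma\nu(\gamma)\,b\one_{D\setminus S_\gamma}.
\]
Both sequences $v_\gamma\pm b\one_{D\setminus S_\gamma}$ have thin support and
modulus at most $1$. Hence $|\mu(b\one_{D\setminus S_\gamma})|\le M-\mu(v_\gamma)$,
and summation gives $|\mu(r\one_D)|\le e(\nu)$. Now $y$ and $\bar z(\nu)$ are uniform
limits of sequences with thin support, and so is $r$. For every $\epsilon>0$ the
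set $D=\{n:|r(n)|>\epsilon\}$ is therefore thin, and
$\|r-r\one_D\|_\infty\le\epsilon$. Letting $\epsilon\to0$ proves \eqref{eq:claim}.

Next we show that $e(\nu_j)\to0$ as $j\to\infty$. Fix $i$ and $j$, and let $v$ satisfy
$|v|\le1$ and have thin support $S$. In the family of $u_i$, replace $\nu_{i,j}$ by
the unit mass at the label $(S,v,x_i\one_S)$. The new family is admissible, so
\[
 \sup_Cq\ \ge\ \ip{q}{u_i}+\eta2^{-j}\bigl(\mu(v)-\mu(\bar v(\nu_{i,j}))\bigr)
 -2\cdot4^{-j}\|a\|_\infty .
\]
Taking the supremum over $v$ and then the limit in $i$, we obtain
\[
 e(\nu_j)=\lim_ie(\nu_{i,j})\le2^{1-j}\|a\|_\infty/\eta .
\]

Finally, applying \eqref{eq:claim} to $x_i$ and to $x$ gives
\[
 |\mu(x_i-x)|\le e(\nu_{i,j})+e(\nu_j)+\|\mu\|\,\|\nu_{i,j}-\nu_j\|_1 .
\]
Thus $\limsup_i|\mu(x_i-x)|\le2^{2-j}\|a\|_\infty/\eta$ for every $j$, and so
$\mu(x_i)\to\mu(x)$.
\end{proof}

\begin{lemma}\label{lem:flat}
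For each $u\in C$ and $q\in X^*$ there are sequences $\{u_k^+\}$, $\{u_k^-\}$ in $C$
and $h\in X^*$ with $\|h\|=1$ such that
\[
 u_k^\pm\rightsquigarrow u,\qquad \ip{q}{u_k^\pm}\to\ip{q}{u},\qquad
 \ip{h}{u_k^\pm}=\pm1,\qquad \ip{h}{u}=0 .
\]
\end{lemma}

\begin{proof}
Let $(x,\nu_1,\nu_2,\dots)$ be the admissible family of $u$, and write $q=(\mu,a)$.
Only countably many labels $\gamma$ satisfy $\nu_j(\gamma)>0$ for some $j$. List
their sets $S_\gamma$, together with the sets $\{n:|x(n)|>1/l\}$, $l\in\N$, as a
sequence $S_1,S_2,\dots$ of thin sets. For each $l$ choose an integer which is at
least $2^l$ and lies outside $S_1\cup\dots\cup S_l$. These integers form an
infinite set $P_0$ which satisfies $\rho(\one_{P_0})\le1$ and meets each $S_l$ in a
finite set.

The set function $|\mu|(P):=\sup\{\mu(y):|y|\le\one_P\}$ is nonnegative, finitely
additive and bounded by $\|\mu\|$. By repeatedly splitting an infinite set into two
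infinite parts, we find infinite sets $P_0\supset P_1\supset P_2\supset\cdots$ with
$|\mu|(P_k)\le2^{-k}\|\mu\|$. Choose $n_1<n_2<\cdots$ with $n_k\in P_k$, and put
\[
 D_k:=\{n_l:l\ge k\},\qquad \theta_k:=\rho(\one_{D_k}),\qquad
 \Gamma_k:=\{\gamma\in\Gamma:S_\gamma\cap D_k=\emptyset\}.
\]
Then $\theta_k\le1$, $\theta_k\to0$ and $|\mu|(D_k)\to0$. Define
\[
 x_k^\pm:=(1-\theta_k)\,x\one_{\N\setminus D_k}\pm\one_{D_k},\qquad
 \nu_{k,j}:=(1-\theta_k)\,\nu_j\one_{\Gamma_k}+c_{k,j}\delta_{\gamma_0},
\]
where $c_{k,j}\ge0$ is chosen so that $\nu_{k,j}\in\Delta$.

We check that $(x_k^\pm,\nu_{k,1},\nu_{k,2},\dots)$ is admissible. Clearly
$|x_k^\pm|\le1$ and $\rho(x_k^\pm)\le(1-\theta_k)+\theta_k=1$. On $D_k$ the sequences
$\bar s(\nu_{k,j})$, $\bar v(\nu_{k,j})$ and $\bar z(\nu_{k,j})$ vanish, so
\eqref{eq:describe} holds there. Write $\nu'=\nu_j\one_{\Gamma_k}$ and
$\nu''=\nu_j-\nu'$. Since $|\bar z(\nu'')|\le\bar s(\nu'')$, outside $D_k$ we have
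\[
 |x_k^\pm-\bar z(\nu_{k,j})|+\bar s(\nu_{k,j})
 =(1-\theta_k)\bigl(|x-\bar z(\nu')|+\bar s(\nu')\bigr)
 \le|x-\bar z(\nu_j)|+\bar s(\nu_j)\le1 .
\]
Let $u_k^\pm\in C$ be the corresponding points.

Each label in the support of $\nu_j$ belongs to $\Gamma_k$ for all large $k$. Hence
$\nu_{k,j}\to\nu_j$ in norm for each $j$, and it follows that
$u_k^\pm-u-(x_k^\pm-x,0)\to0$ in norm. Moreover, $x_k^\pm\to x$ coordinatewise and
\[
 |\mu(x_k^\pm-x)|\le\theta_k\|\mu\|+2|\mu|(D_k)\to0 .
\]
This proves the first two assertions.

Let $\ip{h}{(w,\lambda)}$ be the limit of $w$ along a free ultrafilter on $\N$ which
contains $D_1$. Then $\|h\|=1$. The first component of $u_k^\pm$ equals $\pm1$ on
$D_k$, so $\ip{h}{u_k^\pm}=\pm1$. By the choice of $P_0$, we have $x(n_l)\to0$, and
$v_\gamma(n_l)=0$ for large $l$ whenever $\gamma$ lies in the support of some $\nu_j$.
By \eqref{eq:C} and the continuity of $h$, this gives $\ip{h}{u}=0$.
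\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C$ be given by \eqref{eq:C}. For $u=(w,\lambda)$ and $u'=(w',\lambda')$ in $X$
put
\[
 B(u,u'):=\sum_{n=1}^\infty2^{-n}w(n)w'(n)+\sum_{\alpha<\cc}\lambda(\alpha)\lambda'(\alpha),
 \qquad
 \ip{Lu}{u'}:=B(u,u')+\ip{G\lambda}{\lambda'}.
\]
The form $B$ is symmetric, and $\ip{Lu}{u}=B(u,u)>0$ for $u\ne0$. Since
$\|Lu\|\le\sum_n2^{-n}|w(n)|+2\|\lambda\|_1$, the operator $L$ is bounded, and
\begin{equation}\label{eq:Lcont}
 u_i\rightsquigarrow u\quad\Longrightarrow\quad\|Lu_i-Lu\|\to0 .
\end{equation}
Fix $p\in X^*$.

(a) Let $I$ be the collection of nonempty finite subsets of $C$. Fix an
ultrafilter on $I$ which contains $\{k\in I:k\supset i\}$ for every $i\in I$. By
Lemma~\ref{lem:HS}, for each $i\in I$ there is
$u_i=(w_i,\lambda_i)\in\operatorname{conv}i$ with
\begin{equation}\label{eq:Gal}
 \ip{Lu_i-p}{y-u_i}\ge0\qquad\forall y\in\operatorname{conv}i .
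\end{equation}
The function $\varphi(y):=\frac12B(y,y)-\ip{p}{y}$ is convex and bounded on $C$. If
$k\supset i$, then $u_i\in\operatorname{conv}k$, and so
\[
 0\le\ip{Lu_k-p}{u_i-u_k}\le\varphi(u_i)-\varphi(u_k)+\ip{G\lambda_k}{\lambda_i}.
\]
Take the limit first in $k$ and then in $i$. The terms containing $\varphi$ cancel,
which leaves $\lim_i\lim_k\ip{G\lambda_k}{\lambda_i}\ge0$. The vectors $\lambda_i$ are
nonnegative, so they converge in norm by Lemma~\ref{lem:G}. The bounded family
$\{w_i\}$ converges coordinatewise along the ultrafilter. Hence
$u_i\rightsquigarrow u$ for some $u$, and $u\in C$ by Lemma~\ref{lem:limit}(a).

Put $q:=p-Lu$. If $y\in C$ and $i\ni y$, then \eqref{eq:Gal} gives
\[
 \ip{q}{u_i}-\ip{q}{y}=\ip{Lu-p}{y-u_i}\ge-4\|Lu_i-Lu\| .
\]
By \eqref{eq:Lcont}, $\lim_i\ip{q}{u_i}=\sup_Cq$. Lemma~\ref{lem:limit}(b) now shows
that $\ip{q}{u}=\sup_Cq$, which is \eqref{eq:VI}. If $u'$ is another solution, adding
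the two inequalities gives $\ip{L(u-u')}{u-u'}\le0$, so $u'=u$.

(b) Apply Lemma~\ref{lem:flat} to $u=T(p)$ and $q=p-Lu$. Since $u$ maximizes $q$ on
$C$, for each $y\in C$ we have
\begin{align*}
 \ip{Lu_k^\pm-p}{y-u_k^\pm}
 &=\ip{Lu_k^\pm-Lu}{y-u_k^\pm}+\ip{q}{u_k^\pm-y}\\
 &\ge-4\|Lu_k^\pm-Lu\|-|\ip{q}{u_k^\pm-u}| .
\end{align*}
The last expression does not depend on $y$, and it tends to zero by
\eqref{eq:Lcont} and Lemma~\ref{lem:flat}. This proves \eqref{eq:approx}. The
assertions about $h$ are part of Lemma~\ref{lem:flat}.

(c) Let $t>0$ and $y=T(p\pm th)$. Then $\ip{Ly-p\mp th}{u_k^\pm-y}\ge0$. Adding
\eqref{eq:approx}, we get
\[
 t\bigl(\pm\ip{h}{y}-1\bigr)=\pm t\ip{h}{y-u_k^\pm}
 \ge\ip{L(y-u_k^\pm)}{y-u_k^\pm}-\epsilon_k\ge-\epsilon_k .
\]
Letting $k\to\infty$ gives $\pm\ip{h}{y}\ge1$.
\end{proof}

\begin{remark}
The diameter of $C$ is at most $2+2\eta$, and the jump in (c) has size at least
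$2$. The instability is therefore nearly as large as it can be, at every $p$. It
appears under a perturbation with a single real parameter, and all the
perturbed problems are uniquely solvable.
\end{remark}

\section{Well-posedness and unique solvability}\label{sec:unique}

We now return to the question of \cite{DGR}. First we transfer
Theorem~\ref{thm:main} to split equilibrium problems in other spaces.

\begin{theorem}\label{thm:neg}
Suppose that $E_1$ has a subspace isomorphic to $\ell^\infty$. Then there are split
data over $E_1$, with $C$ bounded and $f$ Lipschitz, such that for every
$p\in E_1^*$:
\begin{enumerate}
\item[\rm(a)] {\rm SEP}$_p$ has exactly one solution $(x(p),Ax(p))$;
\item[\rm(b)] {\rm SEP}$_p$ is not weakly well-posed;
\item[\rm(c)] there is $h\in E_1^*$ with $\|h\|\le1$ and $\pm\ip{h}{x(p\pm th)}\ge1$ for
all $t>0$.
\end{enumerate}
The space $E_2$ and the operator $A$ may be prescribed arbitrarily.
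\end{theorem}

\begin{proof}
Let $X$, $L$ and $T$ be as in Theorem~\ref{thm:main}, and denote the feasible set
there by $C_X$. By Lemma~\ref{lem:known}(d), $X$ embeds into
$\ell^\infty\times\ell^\infty\cong\ell^\infty$. So there is a bounded linear map
$J:X\to E_1$ with $\|Ju\|\ge\|u\|$ for all $u$. The set $C:=J(C_X)$ is bounded, closed
and convex. Define $b:C\times C\to\R$ by $b(Ju,Ju'):=\ip{Lu}{u'-u}$. This function is
monotone, affine in its second variable, zero on the diagonal, and Lipschitz in
each variable with some constant $c$. For $x,z\in E_1$ put
\[
 f(x,z):=\sup_{x'\in C}\ \inf_{z'\in C}\ \Psi_{x,z}(x',z'),\qquad
 \Psi_{x,z}(x',z'):=b(x',z')-c\|x-x'\|+c\|z-z'\| .
\]
Then $f$ is finite and $c$-Lipschitz in each variable. If $x,z\in C$, the infimum is
attained at $z'=z$ and the supremum at $x'=x$, so $f$ extends $b$. As
$\Psi_{x,z}(x',z')$ is jointly convex in $(z,z')$, the infimum is convex in $z$, and
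hence so is $f(x,\cdot)$. Since $\Psi_{z,x}(z',x')\le-\Psi_{x,z}(x',z')$, we also have
\[
 f(z,x)\le-\inf_{z'\in C}\sup_{x'\in C}\Psi_{x,z}(x',z')\le-f(x,z).
\]
Thus $(f,C)$ is a monotone pair. Take $Q=E_2$ and $g=0$.

For $u,u'\in C_X$ we have $f_p(Ju,Ju')=\ip{Lu-J^*p}{u'-u}$. Hence (a) holds with
$x(p)=JT(J^*p)$. Let $h_X\in X^*$ and $u_k^\pm$ be given by Theorem~\ref{thm:main}(b) for
the right-hand side $J^*p$. By the Hahn--Banach theorem, $h_X=J^*h$ for some
$h\in E_1^*$ with $\|h\|\le1$. Then $\{(Ju_k^+,AJu_k^+)\}$ is an approximating sequence
corresponding to the constant sequence $p$, and $\ip{h}{Ju_k^+-x(p)}=1$ for all $k$.
This proves (b). Part (c) follows from Theorem~\ref{thm:main}(c).
\end{proof}

Ill-posed problems can often still be solved by an iterative method or by
regularization. For the problem of Theorem~\ref{thm:neg}, both approaches fail
for most right-hand sides.

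\begin{corollary}\label{cor:reg}
Let $x(\cdot)$ be the solution map in Theorem~\ref{thm:neg}, and let
$R_n:E_1^*\to E_1$, $n\in\N$, be arbitrary maps.
\begin{enumerate}
\item[\rm(a)] For all $p$ in a residual set,
$\sup_{\|p'-p\|\le1/n}\|R_n(p')-x(p)\|\ge1$ for every $n$.
\item[\rm(b)] If the maps $R_n$ are continuous, then for all $p$ in a residual set the
distance from $x(p)$ to the closed linear span of $\{R_n(p):n\in\N\}$ is at least $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We first show that $D:=\{p:\|x(p)-x_0\|\le r\}$ is nowhere dense whenever $x_0\in E_1$
and $0<r<1$. Suppose that $D$ is dense in a nonempty open set $U$. Take $p\in U$, the
corresponding $h$, and $t>0$ with $p\pm2th\in U$. Choose $q_k^\pm\in D$ converging to
$p\pm2th$. The monotonicity of $f$ gives
\[
 \ip{q_k^\pm-(p\pm th)}{x(q_k^\pm)-x(p\pm th)}\ge0 .
\]
Since $C$ is bounded, Theorem~\ref{thm:neg}(c) yields
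$\liminf_k\pm\ip{h}{x(q_k^\pm)}\ge1$. Hence $\pm\ip{h}{x_0}+r\ge1$ for both signs, which
contradicts $r<1$.

(a) Fix $n$ and $0<r<1$, and consider the set of those $p$ for which the supremum
is at most $r$. If such a $p$ lies within $1/n$ of a given point $p_0$, then
$\|x(p)-R_n(p_0)\|\le r$. The set is therefore nowhere dense near each $p_0$, and so
it is nowhere dense. Take the union over $n$ and rational $r$.

(b) Let $R$ be continuous and $0<r<1$. Near a given point $p_0$, the inequality
$\|x(p)-R(p)\|\le r$ implies $\|x(p)-R(p_0)\|\le(1+r)/2$. Hence it holds only on a
nowhere dense set. Take the union over rational $r$ and over all finite linear
combinations $R$ of the maps $R_n$ with rational coefficients.
\end{proof}

\begin{remark}
Part (a) excludes every method for recovering the solution from data with a
vanishing noise level. Part (b) applies to any iterative method whose iterates
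depend continuously on $p$. For most $p$, the solution is not even a weak cluster
point of the iterates or of their averages.
\end{remark}

We turn to the positive direction. The proof of the next theorem follows the
category method of \cite{KG,GKMS}, with an exact penalty estimate to handle
points outside $C$.

\begin{theorem}\label{thm:pos}
Let $(f,C)$ be a monotone pair in $E_1$, and suppose that the closed linear span
$E_0$ of $C$ has an equivalent LUR norm. Then there is a meager set
$Z\subset E_1^*$ such that, for all split data with first pair $(f,C)$ and all
$p\notin Z$, {\rm SEP}$_p$ is LP well-posed by perturbations if and only if it has a
solution.
\end{theorem}

\begin{proof}
The statement is unaffected by equivalent renorming. By
Lemma~\ref{lem:known}(c), we may assume that the norm of $E_1$ is LUR on $E_0$. We
may also assume that $E_1\ne\{0\}$.

Let $\Sigma$ be the set of $q\in E_1^*$ for which EP$(f_q,C)$ is solvable, and choose a
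solution $x(q)$ for each $q\in\Sigma$. The continuous convex function
$f_q(x(q),\cdot)$ attains its minimum over $C$, namely $0$, at $x(q)$. It therefore has
a subgradient $\xi(q)$ at $x(q)$ with $\ip{\xi(q)}{y-x(q)}\ge0$ for all $y\in C$. Hence
\begin{equation}\label{eq:pen}
 f_q(x(q),z)\ge\ip{\xi(q)}{z-x(q)}\ge-\|\xi(q)\|\,d(z,C)\qquad\forall z\in E_1 .
\end{equation}
Call $z\in E_1$ an \emph{$\epsilon$-solution for} $p'$ if $d(z,C)\le\epsilon$ and
$f_{p'}(z,\cdot)\ge-\epsilon$ on $C$. Add $f_{p'}(z,x(q))\ge-\epsilon$ to \eqref{eq:pen} and
use monotonicity. For every such $z$ and every $q\in\Sigma$, this gives
\begin{equation}\label{eq:key}
 \ip{q-p'}{z-x(q)}\le(1+\|\xi(q)\|)\,\epsilon .
\end{equation}
In particular, $\ip{q-p}{x(q)-x(p)}\ge0$ for $p,q\in\Sigma$.

For $r>0$, let $Z_r$ consist of those $p\in\Sigma$ for which there are $p_k\to p$,
$\epsilon_k\to0$ and $\epsilon_k$-solutions $z_k$ for $p_k$ with $\|z_k-x(p)\|>5r$ for all
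$k$. Let $Z$ be the union of the sets $Z_r$ over rational $r>0$. Then $Z$ is covered
by the countably many sets
\[
 Y=\bigl\{p\in Z_r:\ s\le\|x(p)\|\le s+\delta,\ \ \|\xi(p)\|\le n,\ \
 \eqref{eq:LUR}\text{ holds in }E_0\text{ with }x=x(p)\bigr\},
\]
where $r,\delta>0$ and $s\ge0$ are rational and $n\in\N$. We claim that each $Y$ is
nowhere dense.

Suppose that $Y$ is dense in a nonempty open set $U$. Take $p_0\in Y\cap U$ and put
$x_0:=x(p_0)$. Choose $h$ with $\|h\|=1$ and $\ip{h}{x_0}=\|x_0\|$, and $t>0$ with
$p_0+th\in U$. Let $W$ be the nonempty open set of all $q\in U$ with
$\|q-p_0-th\|<t\delta/(2s+2\delta)$. For $q\in Y\cap W$, the inequality
$\ip{q-p_0}{x(q)-x_0}\ge0$ gives $\ip{h}{x(q)-x_0}\ge-\delta$, and hence
$\|x_0+x(q)\|\ge2\|x_0\|-\delta$. Also $\|x(q)\|\le\|x_0\|+\delta$. By \eqref{eq:LUR},
\begin{equation}\label{eq:small}
 \|x(q)-x_0\|\le r\qquad\forall q\in Y\cap W .
\end{equation}

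Now take $p\in Y\cap W$ and $\theta>0$ such that $W$ contains the ball of radius
$2\theta$ about $p$. Let $p_k$, $\epsilon_k$, $z_k$ witness that $p\in Z_r$. By
\eqref{eq:small}, $\|z_k-x_0\|>4r$. Choose $h_k$ with $\|h_k\|=1$ and
$\ip{h_k}{z_k-x_0}=\|z_k-x_0\|$, and then $q_k\in Y\cap W$ with
$\|q_k-p-\theta h_k\|<\theta/4$. For large $k$ we have $\|q_k-p_k-\theta h_k\|\le\theta/2$, so
\eqref{eq:key} and \eqref{eq:small} give
\[
 (1+n)\epsilon_k\ge\ip{q_k-p_k}{z_k-x_0}+\ip{q_k-p_k}{x_0-x(q_k)}
 \ge\frac\theta2\|z_k-x_0\|-\frac{3\theta}2r\ge\frac{\theta r}2 .
\]
This is impossible. Thus $Z$ is meager.

Let $p\notin Z$ and suppose that SEP$_p$ has a solution, so that $p\in\Sigma$. Let
$\{(x_k,y_k)\}$ be a generalized approximating sequence corresponding to some
$p_k\to p$. Then $x_k\to x(p)$, since otherwise a subsequence would show that
$p\in Z$. It follows that $y_k\to Ax(p)$. Applied to constant sequences, this shows
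that every solution equals $(x(p),Ax(p))$. Hence SEP$_p$ is LP well-posed by
perturbations. The converse holds by definition.
\end{proof}

Theorems~\ref{thm:neg} and~\ref{thm:pos} together determine the lattices in which a
generic form of the theorem of \cite{DGR} is valid.

\begin{theorem}\label{thm:lattice}
For a Dedekind $\sigma$-complete Banach lattice $E_1$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] No subspace of $E_1$ is isomorphic to $\ell^\infty$.
\item[\rm(b)] For all split data over $E_1$, the set of $p$ for which {\rm SEP}$_p$ is
solvable but not LP well-posed by perturbations is meager.
\item[\rm(c)] For all split data over $E_1$ such that {\rm SEP}$_p$ has a unique solution
for every $p$, there is at least one $p$ for which {\rm SEP}$_p$ is weakly well-posed.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:known}(b) and Theorem~\ref{thm:pos} show that (a) implies (b). The
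Baire category theorem shows that (b) implies (c). By Theorem~\ref{thm:neg}, (c)
implies (a).
\end{proof}

\begin{example}
The conditions of Theorem~\ref{thm:lattice} hold in every $L^r$ space with
$1\le r<\infty$, and in the space of finite signed Borel measures on $[0,1]$. They fail
in $\ell^\infty$ and in $L^\infty[0,1]$. For an N-function $\Phi$, they hold in the Orlicz
space $L^\Phi[0,1]$ exactly when $\Phi$ satisfies the $\Delta_2$-condition at infinity.
Indeed, this space is separable under that condition and is not order
continuous otherwise (see \cite{KR}).
\end{example}

Finally, we record that the phenomenon of Theorem~\ref{thm:neg} cannot occur for
minimization problems, whatever the space.

\begin{corollary}\label{cor:min}
Let $E_1$ be any Banach space. Consider split data over $E_1$ with
$f(x,z)=\varphi(z)-\varphi(x)$, where $\varphi:E_1\to\R$ is convex and continuous. If
{\rm SEP}$_p$ is solvable for every $p$, then it is LP well-posed by perturbations for
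all $p$ in a residual set.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:SR} to the function which equals $\varphi$ on $C$ and $+\infty$
elsewhere. It shows that the sets $C_n:=\{x\in C:\varphi(x)\le n\}$ are weakly compact.
Choose $t_n>0$ such that $t_nC_n$ lies in the ball of radius $1/n$ about the origin.
Then $\{0\}\cup\bigcup_nt_nC_n$ is weakly compact and has the same linear span as $C$.
Now use Lemma~\ref{lem:known}(a) and Theorem~\ref{thm:pos}.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:min}, the operator $L$ in Theorem~\ref{thm:main} cannot be
symmetric. By Theorem~\ref{thm:pos} and Lemma~\ref{lem:known}(a), the set $C$ there can
be neither separable nor weakly compact.
\end{remark}

\section{Conclusion}\label{sec:concl}

For monotone equilibrium problems, existence and uniqueness for all right-hand
sides do not imply stability for even one of them. This happens for a linear
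variational inequality, and for split equilibrium problems in every Banach
space containing $\ell^\infty$. It separates equilibrium problems from convex
minimization, where solvability for all right-hand sides always gives generic
well-posedness. In Dedekind $\sigma$-complete Banach lattices there is no
intermediate case: either the theorem of \cite{DGR} holds for generic right-hand
sides, or there is a problem for which it fails at every right-hand side.

We have not characterized the general Banach spaces in which this can happen.
Theorems~\ref{thm:neg} and~\ref{thm:pos} leave open the spaces which neither contain
$\ell^\infty$ nor admit an equivalent LUR norm. In particular, we do not know whether a
space without a copy of $\ell^\infty$ can carry a monotone problem which is always
uniquely solvable and never well-posed.

\begin{thebibliography}{99}

\bibitem{BBWY} H.~H. Bauschke, J.~M. Borwein, X.~Wang and L.~Yao, Construction of
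pathological maximally monotone operators on non-reflexive Banach spaces,
\emph{Set-Valued Var. Anal.} 20 (2012), 387--415; arXiv:1108.1463.

\bibitem{BO} E.~Blum and W.~Oettli, From optimization and variational inequalities
to equilibrium problems, \emph{Math. Student} 63 (1994), 123--145.

\bibitem{CGR} Y.~Censor, A.~Gibali and S.~Reich, Algorithms for the split variational
inequality problem, \emph{Numer. Algorithms} 59 (2012), 301--323.

\bibitem{DGL} W.~J. Davis, N.~Ghoussoub and J.~Lindenstrauss, A lattice renorming
theorem and applications to vector-valued processes, \emph{Trans. Amer. Math. Soc.}
263 (1981), 531--540.

\bibitem{DGZ} R.~Deville, G.~Godefroy and V.~Zizler, \emph{Smoothness and Renormings in
Banach Spaces}, Longman, Harlow, 1993.

\bibitem{DGR} S.~Dey, A.~Gibali and S.~Reich, Levitin-Polyak well-posedness for split
equilibrium problems, arXiv:2208.07126 (2022).

\bibitem{DVX} S.~Dey, V.~Vetrivel and H.-K. Xu, Well-posedness for the split
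equilibrium problem, arXiv:2305.02696 (2023).

\bibitem{DZ} A.~L. Dontchev and T.~Zolezzi, \emph{Well-Posed Optimization Problems},
Lecture Notes in Math. 1543, Springer, Berlin, 1993.

\bibitem{Fit} S.~P. Fitzpatrick, Continuity of nonlinear monotone operators,
\emph{Proc. Amer. Math. Soc.} 62 (1977), 111--116.

\bibitem{GKMS} J.~R. Giles, P.~S. Kenderov, W.~B. Moors and S.~D. Sciffer, Generic
differentiability of convex functions on the dual of a Banach space,
\emph{Pacific J. Math.} 172 (1996), 413--431.

\bibitem{Gos} J.-P. Gossez, On the range of a coercive maximal monotone operator in a
nonreflexive Banach space, \emph{Proc. Amer. Math. Soc.} 35 (1972), 88--92.

\bibitem{HS} P.~Hartman and G.~Stampacchia, On some non-linear elliptic
differential-functional equations, \emph{Acta Math.} 115 (1966), 271--310.

\bibitem{Hau} F.~Hausdorff, \"Uber zwei S\"atze von G.~Fichtenholz und
L.~Kantorovitch, \emph{Studia Math.} 6 (1936), 18--19.

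\bibitem{He} Z.~He, The split equilibrium problem and its convergence algorithms,
\emph{J. Inequal. Appl.} 2012, Article 162.

\bibitem{JMR} M.~Jung, M.~Mart\'in and A.~Rueda Zoca, Residuality in the set of norm
attaining operators between Banach spaces, arXiv:2203.04023 (2022).

\bibitem{KG} P.~S. Kenderov and J.~R. Giles, On the structure of Banach spaces with
Mazur's intersection property, \emph{Math. Ann.} 291 (1991), 463--473.

\bibitem{KR} M.~A. Krasnosel'ski\u{\i} and Ya.~B. Ruticki\u{\i}, \emph{Convex Functions and
Orlicz Spaces}, Noordhoff, Groningen, 1961.

\bibitem{LP} E.~S. Levitin and B.~T. Polyak, Convergence of minimizing sequences in
conditional extremum problems, \emph{Soviet Math. Dokl.} 7 (1966), 764--767.

\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces II:
Function Spaces}, Springer, Berlin, 1979.

\bibitem{LucP} R.~Lucchetti and F.~Patrone, A characterization of Tyhonov
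well-posedness for minimum problems, with applications to variational
inequalities, \emph{Numer. Funct. Anal. Optim.} 3 (1981), 461--476.

\bibitem{Moo} W.~B. Moors, Weak compactness of sublevel sets, \emph{Proc. Amer. Math.
Soc.} 145 (2017), 3377--3379.

\bibitem{MT} W.~B. Moors and N.~\"O. Tan, Dual differentiation spaces, \emph{Bull. Aust.
Math. Soc.} 99 (2019), 467--472.

\bibitem{SR} J.~Saint Raymond, Weak compactness and variational characterization of
the convexity, \emph{Mediterr. J. Math.} 10 (2013), 927--940.

\bibitem{Sch} W.~Schachermayer, Norm attaining operators and renormings of Banach
spaces, \emph{Israel J. Math.} 44 (1983), 201--212.

\bibitem{Tro} S.~L. Troyanski, On locally uniformly convex and differentiable norms in
certain non-separable Banach spaces, \emph{Studia Math.} 37 (1971), 173--180.

\bibitem{Tyk} A.~N. Tykhonov, On the stability of the functional optimization problem,
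\emph{USSR Comput. Math. Math. Phys.} 6 (1966), no.~4, 28--33.

\bibitem{Zol} T.~Zolezzi, Extended well-posedness of optimization problems,
\emph{J. Optim. Theory Appl.} 91 (1996), 257--266.

\end{thebibliography}

\end{document}
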